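# Low-Rank Control Variates for Frequency Estimation: Tight Bounds for Linear Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of Count-Sketch is proportional to the sum of the squared frequencies of all items other than the query. Pratap and Kulkarni [2021] used a control variate to remove a constant baseline from this sum, and asked for better control variates. We show that a sketch can remove an unknown low-rank baseline that it is far too small to store, and we determine the cost up to constant factors.

Arrange the frequencies in an $N\times N$ matrix. Let $x$ and $y$ be the norms of the other entries in the row and the column of the query. Let $z$ be the Frobenius distance of the remaining submatrix from rank $r$. For $k\ge r^2$, we give a linear sketch with $O(k)$ counters whose squared error, on every matrix and with probability $0.9$, is
$$O\!\left(\frac{z^2+r(x^2+y^2)+r^{3/2}xy}{k}\right).$$
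For linear sketches of real matrices with $N$ at least a large constant times $k$, all three terms are necessary, and with at most $r^2$ counters no finite error bound in terms of $x,y,z$ is possible. Hence, for large $N$, error $\varepsilon(x+y+z)$ takes $\Theta(r^2+r^{3/2}/\varepsilon^2)$ linear counters.

## 1 INTRODUCTION

The items of a data stream are often pairs, such as source and destination, user and product, or word and context. The resulting table of counts may be dense and far from constant, yet close to a matrix of small rank. Classical frequency estimators treat this structure as noise.

We work in the turnstile model with a universe of $n=N^2$ items. An item is a pair $(i,j)\in[N]^2$, and an update adds a positive or negative amount to the entry $F_{ij}$ of the frequency matrix $F$. Any universe can be put in this form by splitting its keys into two halves. After the stream, a query $(a,b)$ asks for $F_{ab}$.

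Count-Sketch [Charikar et al., 2004] with $k$ counters has variance $\frac1k\sum_{(i,j)\ne(a,b)}F_{ij}^2$. With its optimal coefficient, the control variate of Pratap and Kulkarni [2021] lowers this to
$$\frac1k\min_\beta\sum_{(i,j)\ne(a,b)}(F_{ij}-\beta)^2 .$$
They left open which control variate is best. Their baseline has one parameter, and one might expect $k$ counters to support at most about $k$ parameters. We show that $O(k)$ counters can exploit an arbitrary baseline of rank $\sqrt k$, which has about $N\sqrt k$ parameters. We also find the optimal error of linear sketches against such baselines.

### 1.1 OUR APPROACH – A CONTROL VARIATE THAT IS NEVER STORED

Let $X(B)$ denote the Count-Sketch estimate of $B_{ab}$. If $B$ is independent of the hash functions, then $Z=X(B)$ is a control variate with mean $B_{ab}$. The estimate $X(F)-(Z-\mathbb E Z)$ has the variance of Count-Sketch on $F-B$.

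We take $B$ to be a randomized low-rank approximation of $F$. Its factors are too large to keep, but sketches of the factors suffice to compute $Z$ exactly. The difficulty is the mean $B_{ab}$, which in classical uses of control variates is known.

We split $B$ at a threshold $\tau$ on singular values. The part above $\tau$ contributes only $O(xy/\tau)$ to $B_{ab}$, so we ignore its contribution. The part below $\tau$ is estimated from the sketched factors, which adds about $r^3\tau^2/k^2$ to the variance. Balancing squared bias against variance gives $r^{3/2}xy/k$.

Our main technical result is that no linear sketch avoids this term. The hard input is a product $UV^\top$ of Gaussian matrices in which one row of $U$ may be correlated with one row of $V$. A sketch of this input is not Gaussian and need not have a density. We use the rotational symmetry of the factors to show that every bounded test of the sketch has bounded second derivatives, in mean square, once half of the columns are averaged out.

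### 1.2 OUR RESULTS

Given a query $(a,b)$, write
$$F=F_{ab}\,e_ae_b^\top+e_a\xi^\top+\eta e_b^\top+G,\tag{1}$$
where $\xi_b=\eta_a=0$ and $G$ vanishes on row $a$ and column $b$. The *profile* of the query is
$$x=\|\xi\|_2,\qquad y=\|\eta\|_2,\qquad z=\min_{\operatorname{rank}L\le r}\|G-L\|_F .$$
It does not depend on $F_{ab}$. Define
$$\rho(x,y,z)^2=z^2+r(x^2+y^2)+r^{3/2}xy .$$

A *linear sketch with $k$ counters* stores $\langle A_l,F\rangle$ for $l\in[k]$, where the real matrices $A_l$ are drawn independently of $F$ and of the query. Its decoder is any measurable function of the counters, the query and the random choices.

**Theorem 1.** *For all integers $N,r\ge1$ and $k\ge r^2$, there is a linear sketch with $O(k)$ counters such that, for every $F\in\mathbb R^{N\times N}$ and every query $(a,b)$, with probability at least $0.9$,*
$$(\hat F_{ab}-F_{ab})^2\le C\,\frac{\rho(x,y,z)^2}{k}.$$
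*Here $C$ is an absolute constant. The decoder is not given $x$, $y$ or $z$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $r,k\ge1$, $N\ge Ck$ and $x,y,z\ge0$. Suppose a linear sketch with $k$ counters has error at most $\Delta<\infty$, with probability at least $0.9$, for every real matrix and query whose profile is coordinatewise at most $(x,y,z)$. Then*
$$k>r^2\qquad\text{and}\qquad \Delta^2\ge c\,\frac{\rho(x,y,z)^2}{k}.$$
*This holds even if the sketch and its decoder depend on $x,y,z$.*

**Comment on the overhead:** For integer updates, the counters of Theorem 1 are, after a fixed rescaling, integers of magnitude at most $\sum_{ij}|F_{ij}|$. The hash functions occupy $O(r+\log N)$ words, and an update changes $O(r^2)$ counters. A query takes one singular value decomposition of order $O(r)$ and $\mathrm{poly}(k)$ arithmetic operations. No step enumerates the universe.

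**Comment on the error reduction:** Suppose $F_{ij}=1+u_iv_j$ for unknown balanced sign vectors $u,v$, except that the queried frequency is arbitrary. Count-Sketch has variance $\Theta(n/k)$, with or without the constant control variate. Theorem 1 with $r=2$ gives squared error $O(\sqrt n/k)$. So error $n^{1/4}$ takes $O(1)$ counters, where the earlier bounds call for order $\sqrt n$.

Our estimator can be biased, and its guarantee holds in probability. Theorem 2 counts linear measurements of real inputs and is not a bound on the bits used by arbitrary streaming algorithms.

**Known results on baselines and low-rank control variates:** The closest frequency estimator is the bias-aware sketch of Chen and Zhang [2017], which removes a constant and the $k$ largest deviations from it. Minton and Price [2014] and Larsen et al. [2021] sharpen the analysis of Count-Sketch for skewed inputs. These bounds exploit sparsity and are incomparable with ours in general. For $k\ll n$, they do not improve the order $n/k$ in the example above.

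Computing a rank-$r$ approximation in a stream needs $\Omega(rN)$ space [Clarkson and Woodruff, 2009]. Compressive separation of low-rank and sparse matrices [Wright et al., 2013] uses at least that many measurements. Hutch++ [Meyer et al., 2021] uses a low-rank control variate for the trace, and stores its factors. The *norm* of the low-rank residual can be estimated with a sketch size independent of $N$ [Andoni and Nguyen, 2013; Li et al., 2024]. Li and Haupt [2015] find outlying columns of a low-rank matrix by adaptive measurements.

The tools we borrow are credited where they are used. The necessity of $r^2$ counters is in the spirit of lower bounds for rank testing [Balcan et al., 2019].

**Organisation of the paper:** Section 2 collects standard facts. Section 3 proves the two theorems and their corollaries. Section 4 lists open questions.

## 2 BACKGROUND

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $U_a$ for row $a$ of $U$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

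When a matrix $B$ is decomposed as in (1), $\mathrm{row}(B)$, $\mathrm{col}(B)$ and $\mathrm{rest}(B)$ denote the Frobenius norms of its last three parts. For $t>0$, $M_{\le t}$ is the part of the singular value decomposition of $M$ with singular values at most $t$. We write $M_t^+$ for the pseudoinverse of $M-M_{\le t}$. Thus $\|M_t^+\|\le1/t$, the matrices $MM_t^+$ and $M_t^+M$ are orthogonal projections, and $MM_t^+M=M-M_{\le t}$.

**Fact 3** (Sign matrices; cf. Clarkson and Woodruff [2009]). *Let $p=C_0r$ for a large constant $C_0$. Let $\Omega\in\{\pm p^{-1/2}\}^{N\times p}$ have uniform, $8r$-wise independent entries. If $V$ has at most $2r+1$ orthonormal columns, then*
$$\mathbb E\|V^\top\Omega\Omega^\top V-I\|^2\le10^{-4}.$$
*For every fixed matrix $R$ with $N$ columns,*
$$\mathbb E\|R\Omega\|_F^2=\|R\|_F^2,\qquad \mathbb E\|R\Omega\|^2\le2\left(\|R\|^2+\|R\|_F^2/r\right).$$

*Proof.* Put $\ell=4r$. For a unit vector $v$, the Hanson–Wright inequality bounds the $L^\ell$ norm of $\|\Omega^\top v\|^2-1$ by $O(\sqrt{\ell/p}+\ell/p)$. This moment uses only $2\ell$-wise independence. Summing $\ell$-th moments over a $1/4$-net of size at most $9^\ell$ gives the first claim. The second follows from $\mathbb E\,\Omega\Omega^\top=I$.

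For the third, split the singular value decomposition of $R$ into consecutive blocks $R_j$ of $r$ terms, with right singular vectors $V_j$. Then $\|R\Omega\|^2\le\sum_j\|R_j\|^2\|V_j^\top\Omega\|^2$ and $\|R_{j+1}\|^2\le\|R_j\|_F^2/r$. Apply the first claim to each $V_j$. □

**Fact 4.** *Let $g\sim\mathcal N(0,s^2I_m)$ with $s>0$, and let $b\in[m]$ be uniform and independent of $g$. An estimate based on $b$ and on at most $m/4$ fixed linear functionals of $g$ is within $s/4$ of $g_b$ with probability at most $3/4$.*

*Proof.* Let $\Pi$ project onto the span of the functionals. Given their values, $g_b$ is Gaussian with variance $s^2(1-\Pi_{bb})$. This is at least $s^2/2$ for at least half of the indices, and for those the success probability is below $1/2$. □

### 2.1 REVISITING COUNT-SKETCH

Increasing $k$ by at most a factor of two, assume $k=r^2w$ for an integer $w$. For $\nu=1,2$, choose pairwise independent uniform functions
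$$h_\nu=(\alpha_\nu,\beta_\nu):[N]\to[r]\times\mathbb Z_w,\qquad g_\nu:[N]\to\{\pm1\},$$
with the four functions mutually independent. Let $S_\nu$ be the $rw\times N$ matrix whose $i$-th column is $g_\nu(i)e_{h_\nu(i)}$.

The matrix $S_1BS_2^\top$ is a Count-Sketch of $B$ with $(rw)^2=kw$ buckets. Adding up the buckets with the same value of $(\alpha_1,\alpha_2,\beta_1+\beta_2)$ gives a smaller Count-Sketch $\mathrm{CS}(B)$ with $k$ buckets. Hashing a pair by a sum in this way is due to Pagh [2013].

Let $X(B)$ be $g_1(a)g_2(b)$ times the bucket of $(a,b)$ in $\mathrm{CS}(B)$. Define $Y(B)$ in the same way from $S_1BS_2^\top$.

**Lemma 5.** *For fixed $B$, both $X(B)$ and $Y(B)$ have mean $B_{ab}$, and*
$$k\operatorname{Var}X(B)=\mathrm{rest}(B)^2+r\left(\mathrm{row}(B)^2+\mathrm{col}(B)^2\right),$$
$$k\operatorname{Var}Y(B)=\mathrm{rest}(B)^2/w+r\left(\mathrm{row}(B)^2+\mathrm{col}(B)^2\right).$$

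*Proof.* The signs $g_1(i)g_2(j)$ of distinct items are orthogonal. So each estimate is unbiased, and its variance is the sum over $(i,j)\neq(a,b)$ of $B_{ij}^2$ times the probability of colliding with $(a,b)$. Within row $a$ or column $b$, this probability is $1/(rw)=r/k$. Elsewhere it is $1/k$ for $X$ and $1/(kw)$ for $Y$. □

## 3 ANALYSIS

### 3.1 PROOF OF THEOREM 1

The approximation $F^{(t)}$ below is the sketched factorization of Clarkson and Woodruff [2009], with the truncated inverse used in pseudoskeleton approximation [Goreinov et al., 1997]. The threshold is selected by the method of Lepski [1990]. The absolute constant $\gamma$ is fixed in (5).

> **Algorithm 1: Count-Sketch with a low-rank control variate.**
>
> **Initialize:** Draw $S_1,S_2$ as in Section 2.1. Independently, draw $\Omega$ and $\Psi^\top$ as two independent copies of the matrix in Fact 3.
>
> **Process:** Maintain $\mathrm{CS}(F)$, $\;S_1F\Omega$, $\;\Psi FS_2^\top$ and $\Psi F\Omega$.
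>
> **Output on query $(a,b)$:** Let $\Pi_a,\Pi_b$ project $\mathbb R^p$ onto the orthogonal complements of $\Psi e_a$ and $\Omega^\top e_b$, respectively. Put
> $$\tilde\Psi=\Pi_a\Psi,\qquad\tilde\Omega=\Omega\Pi_b,\qquad M=\tilde\Psi F\tilde\Omega,\qquad F^{(t)}=F\tilde\Omega\,M_t^+\,\tilde\Psi F .$$
> For $t\in2^{\mathbb Z}$, define
> $$\hat f_t=X(F)-X(F^{(t)})+Y\big(F^{(t)}-F^{(t\sqrt w)}\big).$$
> Call $t$ *consistent* if $|\hat f_t-\hat f_{t'}|\le2\gamma t'\sqrt{r/k}$ for all $t'\ge t$ in $2^{\mathbb Z}$. Report $\hat f_t$ for the smallest consistent $t$. If there are arbitrarily small consistent $t$, report the constant value that $\hat f_t$ takes for small $t$.

**How to compute the control variate:** The sketch has $k+2rwp+p^2=O(k)$ counters. They determine $M$ and
$$S_1F^{(t)}S_2^\top=(S_1F\Omega)\,\Pi_bM_t^+\Pi_a\,(\Psi FS_2^\top),$$
and hence $X(F^{(t)})$ and $Y(F^{(t)})$. As a function of $t$, the estimate $\hat f_t$ has at most $2p+1$ constant pieces. Consistency can be checked piece by piece, and all large $t$ are consistent.

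**Lemma 6.** *With probability at least $0.99$ over $\Omega,\Psi$, the following hold for all positive $t\ge z/\sqrt r$:*
$$|F^{(t)}_{ab}|\lesssim \frac{xy}t,\qquad \mathrm{row}(F^{(t)})\lesssim x,\qquad \mathrm{col}(F^{(t)})\lesssim y,\qquad \mathrm{rest}(F-F^{(t)})\lesssim z+\|M_{\le t}\|_F .$$

*Proof.* Let $L$ be the singular value decomposition of $G$ truncated to rank $2r$. Put $R=G-L$ and $t_0=z/\sqrt r$. Then $\|R\|_F\le z$ and $\|R\|\le t_0$. Let $U,V$ be orthonormal bases of the column and row spaces of $L$. They are orthogonal to $e_a$ and $e_b$, respectively.

By Fact 3 and Markov's inequality, the following hold with probability at least $0.99$.

1. $\Psi$ shrinks no vector in $\operatorname{span}(U,e_a)$ by more than a factor of two, and the same is true of $\Omega^\top$ on $\operatorname{span}(V,e_b)$.
2. $\|R\Omega\|,\|\Psi R\|,\|\Psi R\Omega\|\lesssim t_0$, $\;\|\xi^\top\Omega\|\lesssim x$ and $\|\Psi\eta\|\lesssim y$.

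The bounds in item 2 remain true for $\tilde\Omega,\tilde\Psi$. For $v\in\operatorname{span}V$, item 1 gives
$$\|\tilde\Omega^\top v\|=\min_\lambda\|\Omega^\top(v-\lambda e_b)\|\ge\|v\|/2,$$
and similarly for $\tilde\Psi$ on $\operatorname{span}U$. Therefore $K_1=U(\tilde\Psi U)^+$ and $K_2=(V^\top\tilde\Omega)^+V^\top$ have norm at most $2$ and satisfy $K_1\tilde\Psi L=L=L\tilde\Omega K_2$.

Since $\tilde\Psi e_a=0$ and $e_b^\top\tilde\Omega=0$, we have $M=\tilde\Psi G\tilde\Omega$ and
$$F^{(t)}=(G+e_a\xi^\top)\,\tilde\Omega M_t^+\tilde\Psi\,(G+\eta e_b^\top).\tag{2}$$
Write $R_0=\tilde\Psi R\tilde\Omega$, $\;R_1=R\tilde\Omega-K_1R_0$ and $R_2=\tilde\Psi R-R_0K_2$. These matrices have operator norm $O(t_0)$ and rank at most $p$, so they have Frobenius norm $O(z)$. Moreover,
$$G\tilde\Omega=K_1M+R_1,\qquad \tilde\Psi G=MK_2+R_2,\qquad L=K_1(M-R_0)K_2 .\tag{3}$$

For $t\ge t_0$, (3) gives $\|G\tilde\Omega M_t^+\|\lesssim1$ and $\|M_t^+\tilde\Psi G\|\lesssim1$. The first three claims now follow from (2). Finally, (3) gives
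$$G-G\tilde\Omega M_t^+\tilde\Psi G=R-K_1R_0K_2+K_1M_{\le t}K_2-K_1MM_t^+R_2-R_1M_t^+\tilde\Psi G,$$
which proves the fourth. □

*Proof of Theorem 1.* Fix $\Omega,\Psi$ as in Lemma 6. The matrices $F^{(t)}$ are then fixed, and $S_1,S_2$ are still random. Put $\rho=\rho(x,y,z)$ and $t_*=\rho/\sqrt r$, and consider dyadic $t\ge t_*$.

By Lemma 5, $\mathbb E\hat f_t=F_{ab}-F_{ab}^{(t\sqrt w)}$. Since $xy\le t_*^2/\sqrt r$, Lemma 6 gives
$$|\mathbb E\hat f_t-F_{ab}|\lesssim\frac{xy}{t\sqrt w}\le t\sqrt{r/k}.\tag{4}$$
The same two lemmas give
$$\operatorname{Var}\hat f_t\le2\operatorname{Var}X(F-F^{(t)})+2\operatorname{Var}Y(F^{(t)}-F^{(t\sqrt w)})\lesssim\frac{\rho^2+\|M_{\le t}\|_F^2+\|M_{\le t\sqrt w}\|_F^2/w}{k}.$$

We control all thresholds at once. For any $\sigma\ge0$, the sum of $\sigma^2/t^2$ over dyadic $t\ge\sigma$ is at most $4/3$. Apply this to $t_*$, to the $p$ singular values of $M$, and to those singular values divided by $\sqrt w$. This yields
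$$\sum_{t\ge t_*}t^{-2}\operatorname{Var}\hat f_t\lesssim r/k .$$
By Markov's inequality and (4), there is an absolute constant $\gamma$ such that, with probability at least $0.95$,
$$|\hat f_t-F_{ab}|\le\gamma t\sqrt{r/k}\qquad\text{for all dyadic }t\ge t_* .\tag{5}$$

Assume (5). If $\rho=0$, every $t$ is consistent and the output is exact. Otherwise let $t_1<2t_*$ be the least dyadic number that is at least $t_*$. It is consistent, so the output equals $\hat f_t$ for some consistent $t\le t_1$. Hence
$$|\hat F_{ab}-F_{ab}|\le|\hat f_t-\hat f_{t_1}|+|\hat f_{t_1}-F_{ab}|\le3\gamma t_1\sqrt{r/k}\le6\gamma\rho/\sqrt k .\qquad\square$$

Taking the median of independent copies gives a guarantee for all items together.

**Corollary 7.** *For $k\ge r^2$ and $N\ge2$, a linear sketch with $O(k\log N)$ counters achieves the bound of Theorem 1 for all $N^2$ queries simultaneously, with probability at least $1-1/N$.*

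### 3.2 PROOF OF THEOREM 2

Lemmas 8 and 9 give the term $r^{3/2}xy$. Lemma 10 gives the term $r(x^2+y^2)$ and the condition $k>r^2$.

Conditioning on some of the arguments of a symmetric function of independent variables damps its high-order interactions [Dembo et al., 2001]. The first lemma shows that, under orthogonal symmetry, it also damps high polynomial degrees.

**Lemma 8.** *Let $q\ge8$ and $d\ge1$. If $W\in(\mathbb R^{2q})^{\otimes d}$ satisfies $O^{\otimes d}W=W$ for every orthogonal $O$, then*
$$\sum_{I\in[q]^d}W_I^2\lesssim\|W\|^2/d^2 .$$

*Proof.* Normalize $\|W\|=1$, and regard $W_I^2$ as a probability distribution on tuples $I\in[2q]^d$. It is invariant under permutations of the $2q$ symbols. Given that $I$ has $j$ distinct symbols, it therefore lies in $[q]^d$ with probability at most $2^{-j}$. So tuples with at least $\sqrt d$ distinct symbols contribute at most $2^{-\sqrt d}$.

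Every other tuple in $[q]^d$ has a symbol $i\le q$ that occurs $\ell>\sqrt d$ times. Fix $i$, its $\ell$ positions, and the symbols from $[q]\setminus\{i\}$ in the other positions. Let the $\ell$ positions range over $\{i,q+1,\dots,2q\}$. This defines a slice $W'\in(\mathbb R^{q+1})^{\otimes\ell}$ of $W$, which is orthogonally invariant.

For independent uniform unit vectors $u,u'\in\mathbb R^{q+1}$,
$$(W'_{i\cdots i})^2=\langle W',\mathbb Eu^{\otimes\ell}\rangle^2\le\|W'\|^2\,\mathbb E\langle u,u'\rangle^\ell .$$
The last expectation is zero for odd $\ell$. For even $\ell$ it equals
$$\prod_{j=0}^{\ell/2-1}\frac{2j+1}{2j+q+1}\le\frac1q\prod_{j=1}^{\ell/2-1}\frac{2j+1}{2j+9}\le\frac{945}{q\ell^4}\le\frac{945}{qd^2}.$$
For fixed $i$, the slices are disjoint. Summing over the slices and over the $q$ choices of $i$ gives at most $945/d^2$. □

For $0\le\theta\le1/2$, let $\mathbb P_\theta^{ab}$ be the following Gaussian law of $U\in\mathbb R^{n_1\times2q}$ and $V\in\mathbb R^{n_2\times2q}$. All entries are standard normal and independent, except that $U_{ai}$ and $V_{bi}$ have correlation $\theta$ for each $i$.

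**Lemma 9.** *Let $q\ge8$, and fix a linear map $\mathcal A(B)=(\langle A_l,B\rangle)_{l\le k}$. Let $\delta_{ab}$ be the total variation distance between the laws of $\mathcal A(UV^\top)$ under $\mathbb P_0^{ab}$ and $\mathbb P_{1/2}^{ab}$. Then*
$$\sum_{a\le n_1,\ b\le n_2}\delta_{ab}^2\lesssim k^2/q+qk .$$

*Proof.* Fix $(a,b)$ and a smooth, compactly supported test $\phi:\mathbb R^k\to[0,1]$. Such tests determine total variation distance. Put $\Phi=\phi(\mathcal A(UV^\top))$. Gaussian interpolation [Price, 1958] and the symmetry between columns give
$$\frac{d}{d\theta}\mathbb E_\theta^{ab}\Phi=2\sum_{i\le q}\mathbb E_\theta^{ab}\,\partial_{U_{ai}}\partial_{V_{bi}}\Phi .$$

Let $\psi$ be the conditional expectation of $\Phi$ under $\mathbb P_\theta^{ab}$, given the first $q$ columns of $U$ and $V$. Let $H$ be the $n_1q\times n_2q$ matrix of its mixed derivatives $\partial_{U_{a'i}}\partial_{V_{b'j}}\psi$. With $T_{ab}=e_ae_b^\top\otimes I_q$, we get
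$$\frac{d}{d\theta}\mathbb E_\theta^{ab}\Phi=2\,\mathbb E_\theta^{ab}\langle T_{ab},H\rangle .\tag{6}$$
All derivatives of $\Phi$ grow at most polynomially, which justifies differentiating under the expectations.

*Step 1: $\mathbb E_\theta^{ab}\|H\|_F^2\lesssim1$.* Stack $U$ over $V$ and write the result as $\Sigma^{1/2}\Gamma$, where $\Gamma$ has independent standard entries and $\Sigma\succeq I/2$. Expand $\Phi$ in Hermite polynomials of $\Gamma$, with symmetric coefficient tensors $W_d$. Then $\sum_dd!\,\|W_d\|^2=\mathbb E\Phi^2\le1$.

The function $\Phi$ is unchanged by $\Gamma\mapsto\Gamma O$ for orthogonal $O$. So each slice of $W_d$ obtained by fixing its $d$ row indices satisfies the hypothesis of Lemma 8. The coefficient tensors $\bar W_d$ of $\psi$ are the restrictions of $W_d$ to column indices in $[q]$. Hence
$$\mathbb E\|\nabla_\Gamma^2\psi\|_F^2=\sum_dd(d-1)\,d!\,\|\bar W_d\|^2\lesssim\sum_dd!\,\|W_d\|^2\le1 .$$
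Changing variables back to $U,V$ multiplies the squared norm of the Hessian by at most $4$.

*Step 2: the form of $H$.* For the rest of the proof, $U$ and $V$ denote only the first $q$ columns. The other columns add an independent term to the sketch, so $\psi=\bar\phi(\mathcal A(UV^\top))$ for a smooth $\bar\phi$. By the chain rule,
$$H=\sum_{l,l'}(\partial_l\partial_{l'}\bar\phi)\operatorname{vec}(A_lV)\operatorname{vec}(A_{l'}^\top U)^\top+\sum_l(\partial_l\bar\phi)\,A_l\otimes I_q .$$
Define four orthogonal projections, each of rank at most $k$:

- $P$ onto the span of the vectors $\operatorname{vec}(A_lV)$;
- $Q$ onto the span of the vectors $\operatorname{vec}(A_l^\top U)$;
- $\mathcal P_1$ onto the span of the matrices $(I-P)(A_l\otimes I_q)$;
- $\mathcal P_2$ onto the span of the matrices $(A_l\otimes I_q)(I-Q)$.

Here $P,\mathcal P_1$ are functions of $V$ alone, and $Q,\mathcal P_2$ are functions of $U$ alone. None depends on $\phi$, $\theta$ or $(a,b)$.

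By the formula for $H$, the matrix $(I-P)H$ lies in the range of $\mathcal P_1$, and $H(I-Q)$ lies in the range of $\mathcal P_2$. Decomposing $H=PHQ+(I-P)H+PH(I-Q)$ gives $\langle T_{ab},H\rangle^2\le3\|H\|_F^2D_{ab}$, where
$$D_{ab}=\|PT_{ab}Q\|_F^2+\|\mathcal P_1T_{ab}\|_F^2+\|\mathcal P_2(PT_{ab})\|_F^2 .$$
By (6), Step 1 and Cauchy–Schwarz, after taking the supremum over $\phi$,
$$\delta_{ab}^2\lesssim\int_0^{1/2}\mathbb E_\theta^{ab}D_{ab}\,d\theta .\tag{7}$$

*Step 3: removing the dependence between $U$ and $V$.* Let $f_a(V)$ and $g_b(U)$ be square-integrable functions with values in a common Euclidean space. We claim that
$$\sum_{a,b}\mathbb E_\theta^{ab}\langle f_a,g_b\rangle\le\sum_{a,b}\langle\mathbb Ef_a,\mathbb Eg_b\rangle+\Big(\sum_a\mathbb E\|f_a\|^2\Big)^{1/2}\Big(\sum_b\mathbb E\|g_b\|^2\Big)^{1/2}.\tag{8}$$
Plain expectations refer to the standard Gaussian marginals, which are the same under every $\mathbb P_\theta^{ab}$.

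Put $f_{ab}=\mathbb E[f_a\mid V_b]-\mathbb Ef_a$ and $g_{ba}=\mathbb E[g_b\mid U_a]-\mathbb Eg_b$. Given $(U_a,V_b)$, the other rows are independent and standard. Therefore
$$\mathbb E_\theta^{ab}\langle f_a,g_b\rangle=\langle\mathbb Ef_a,\mathbb Eg_b\rangle+\mathbb E_\theta^{ab}\langle f_{ab},g_{ba}\rangle .$$
The rows of $V$ are independent, so Bessel's inequality gives $\sum_b\mathbb E\|f_{ab}\|^2\le\mathbb E\|f_a\|^2$. Likewise $\sum_a\mathbb E\|g_{ba}\|^2\le\mathbb E\|g_b\|^2$. Cauchy–Schwarz now proves (8).

*Step 4: summing over queries.* The first term of $D_{ab}$ equals $\langle P_{aa},Q_{bb}\rangle$, where $P_{aa}$ and $Q_{bb}$ are the $q\times q$ diagonal blocks. Replacing $V$ by $VO$ conjugates $P_{aa}$ by $O$, so $\mathbb EP_{aa}$ is a multiple of $I_q$. Taking traces shows that $\sum_a\mathbb EP_{aa}\preceq(k/q)I_q$. Also $\sum_a\|P_{aa}\|_F^2\le k$. The same bounds hold for $Q$. By (8), the first term contributes at most $k^2/q+k$.

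The second term depends only on $V$. The matrices $T_{ab}/\sqrt q$ are orthonormal, so it contributes at most $qk$.

For the third term, note that $PT_{ab}$ is supported on the $b$-th block of $q$ columns, where it equals $P(e_a\otimes I_q)$. Let $v_a$ be this block written as a vector. Let $g_b(U)$ be the diagonal block of $\mathcal P_2$ acting on matrices with that support. The third term is then $\langle v_av_a^\top,g_b\rangle$.

For any fixed $U,V$, its sum over $(a,b)$ is at most $qk$, because $B\mapsto\mathcal P_2(PB)$ is a contraction of rank at most $k$. Averaging over independent $U,V$ bounds the first sum on the right of (8) by $qk$. Further, $\|v_a\|^2\le q$, $\;\sum_a\|v_a\|^2\le k$ and $\sum_b\|g_b\|_F^2\le k$. So by (8) the third term contributes at most $qk+\sqrt q\,k$.

Altogether, $\sum_{a,b}\mathbb E_\theta^{ab}D_{ab}\le k^2/q+4qk$, and (7) finishes the proof. □

Let $\mathcal M$ be a space of $N\times N$ matrices of dimension at most $k$. Put $\mathcal M_U=\{A\in\mathcal M:U^\top A=0\}$. Let $\kappa_j$ be the largest rank of the map $A\mapsto U^\top A$ on $\mathcal M$, over all $U\in\mathbb R^{N\times j}$. Call $U\in\mathbb R^{N\times r}$ *regular* if it attains $\kappa_r$. A Gaussian $U$ is regular almost surely.

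**Lemma 10.** *If $U$ is regular, then $\dim\{u^\top A:A\in\mathcal M_U\}\le k/r$ for every vector $u$. Moreover, for all but at most $k$ indices $a$, a Gaussian $U$ with row $a$ set to zero is regular almost surely.*

*Proof.* Take independent Gaussian vectors $u_1,\dots,u_r,v$. Almost surely, for $0\le j\le r$,
$$\kappa_{j+1}-\kappa_j=\dim\{v^\top A:A\in\mathcal M_{[u_1,\dots,u_j]}\}.$$
These increments are nonincreasing and sum to at most $k$, so $\kappa_{r+1}-\kappa_r\le k/r$. For regular $U$, the dimension in the statement is the increase in rank when $u$ is appended to $U$. This is at most $\kappa_{r+1}-\kappa_r$.

For the second claim, take a minor of order $\kappa_r$ of the map that is a nonzero polynomial in $U$. Its degree is at most $k$, so any one of its monomials involves at most $k$ rows. Setting another row to zero leaves the polynomial nonzero. □

*Proof of Theorem 2.* In each part we choose the input and the query at random and analyse each fixed outcome of the sketch's random choices. Let $\mathcal M$ be the span of its measurement matrices. Limits as $\lambda\to\infty$ pass through the average over these choices by Fatou's lemma. We assume $N\ge100k$. A term whose parameter is zero needs no proof.

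**(i) The condition $k>r^2$.** Suppose $k\le r^2$. We may replace the measurements by a basis of $\mathcal M$. Let $U,V\in\mathbb R^{N\times r}$ be independent Gaussian matrices.

By Lemma 10, for each $i$ the $i$-th rows of the matrices in $\mathcal M_U$ form a space of dimension at most $r$. Right multiplication by $V$ is almost surely injective on each of these spaces. So no nonzero $A\in\mathcal M$ satisfies both $U^\top A=0$ and $AV=0$. Equivalently, the Jacobian of $(U,V)\mapsto\mathcal A(UV^\top)$ is surjective.

Choose a maximal minor of this Jacobian that is a nonzero polynomial, and one of its monomials. The differentiation variables of the minor and the variables of the monomial together involve at most $2k$ row indices. Suppose $a$ and $b$ avoid these indices. After setting $U_a=V_b=0$, the Jacobian in the remaining variables is still surjective almost everywhere. Hence $\mathcal A(UV^\top)$ has a density.

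Now take $(a,b)$ uniform, set $U_a=V_b=0$, and let
$$F=\lambda UV^\top+\omega e_ae_b^\top,$$
with $\omega$ uniform in $\{0,3\Delta+1\}$. The profile is $(0,0,0)$. Translation is continuous in $L^1$, so when the density exists, the total variation distance between the two cases for $\omega$ tends to zero as $\lambda\to\infty$. The limiting success probability is at most $1/2+4k/N<0.9$, a contradiction. From now on, $k>r^2$.

**(ii) The term $z^2$.** Let $m=4k$ and $s^2=z^2/(10m)$. Place $g\sim\mathcal N(0,s^2I_m)$ on the first $m$ diagonal entries, and query one of them uniformly. The profile is at most $(0,0,z)$ with probability at least $0.9$. So the sketch succeeds with probability at least $0.81$. Fact 4 gives $\Delta\ge s/4$, that is, $\Delta^2\gtrsim z^2/k$.

**(iii) The terms $rx^2$ and $ry^2$.** Let $m=\lceil4k/r\rceil$ and $s^2=x^2/(10m)$. Choose $a\in[N]$, an $m$-element set $J\subseteq[N]$, and $b\in J$, all uniformly. Let $g$ have independent $\mathcal N(0,s^2)$ entries on $J$ and vanish elsewhere. Take Gaussian $U,V\in\mathbb R^{N\times r}$ with $U_a=V_b=0$, and put
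$$F=\lambda UV^\top+e_ag^\top .$$
The profile is at most $(x,0,0)$ with probability at least $0.9$. So the sketch again succeeds with probability at least $0.81$. Reveal $U$ and $J$ to the decoder.

By Lemma 10, $U$ is regular except with probability $k/N$. The map $A\mapsto U^\top A$ on $\mathcal M$ has rank at most $k$, so its value is determined by some set of at most $k$ columns. Since $b$ is uniform and independent of $U$, it avoids this set except with probability $k/N$. In that case $U^\top A$ vanishes outside column $b$ only if $A\in\mathcal M_U$.

Assume both events, and extend a basis of $\mathcal M_U$ to a basis of $\mathcal M$. The added measurements contain the noise terms $\lambda\langle A^\top U,V\rangle$. These form a nondegenerate Gaussian vector independent of $g$. As $\lambda\to\infty$, the added measurements therefore become independent of $g$, up to an error that vanishes in total variation.

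The measurements from $\mathcal M_U$ are $e_a^\top Ag$. By Lemma 10 they span at most $k/r\le m/4$ functionals of $g$, and these functionals do not depend on $b$. If $\Delta\le s/4$, Fact 4 bounds the limiting success probability by $3/4+2k/N<0.81$. Thus $\Delta^2\gtrsim rx^2/k$. Transposing gives $\Delta^2\gtrsim ry^2/k$.

**(iv) The term $r^{3/2}xy$.** This follows from (iii) unless $r\ge10^4$ and $r^{-1/2}\le x/y\le r^{1/2}$, so assume both. For a large constant $\Lambda$, set
$$q=\lfloor r/2\rfloor,\qquad n_1=\Big\lceil\frac{\Lambda k\,y}{\sqrt r\,x}\Big\rceil,\qquad n_2=\Big\lceil\frac{\Lambda k\,x}{\sqrt r\,y}\Big\rceil,\qquad s^2=\frac{xy}{200\Lambda k\sqrt r}.$$
The quantities inside the ceilings lie between $1$ and $\Lambda k$. So $n_1,n_2\le N$ when $C$ is large enough.

Draw $(U,V)$ from $\mathbb P_0^{ab}$ or $\mathbb P_{1/2}^{ab}$, and let $F=sUV^\top$, padded with zeros. This matrix has rank at most $r$. Under either law,
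$$\mathbb E\,\mathrm{row}(F)^2\le rn_2s^2\le x^2/100,\qquad\mathbb E\,\mathrm{col}(F)^2\le rn_1s^2\le y^2/100 .$$
So the profile is at most $(x,y,0)$ with probability at least $0.98$.

The variable $F_{ab}/s$ has mean $0$ under the first law and $q$ under the second, and has variance at most $3q$. By Chebyshev's inequality, it is within $q/4$ of its mean with probability at least $0.99$.

If $\Delta<sq/4$, comparing the estimate with $sq/2$ identifies each law with probability at least $0.87$. So for every $(a,b)\in[n_1]\times[n_2]$, the average of $\delta_{ab}$ over the sketch's random choices is at least $0.74$. Jensen's inequality, Lemma 9 and $k>r^2$ then give
$$\Lambda^2k^2/r\le n_1n_2\lesssim k^2/q+qk\lesssim k^2/r .$$
This is false for a large constant $\Lambda$. Hence $\Delta^2\ge s^2q^2/16\gtrsim r^{3/2}xy/k$.

Combining (ii), (iii) and (iv) gives $\Delta^2\gtrsim\rho(x,y,z)^2/k$. □

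The two theorems determine the sketch size needed for a given accuracy.

**Corollary 11.** *Let $r\ge1$, $\;0<\varepsilon\le1$ and $N\ge C(r^2+r^{3/2}/\varepsilon^2)$. Consider linear sketches that, for every real matrix and every query, have error at most $\varepsilon(x+y+z)$ with probability at least $0.9$. The smallest number of counters in such a sketch is*
$$\Theta\!\left(r^2+r^{3/2}/\varepsilon^2\right).$$

*Proof.* The upper bound follows from Theorem 1 and $\rho^2\le r^{3/2}(x+y+z)^2$. For the lower bound, there is nothing to prove if $k>N/C$. Otherwise apply Theorem 2 with profile $(1,1,0)$ and $\Delta=2\varepsilon$. □

## 4 CONCLUSION

A linear sketch with $O(k)$ counters can use any baseline of rank up to $\sqrt k$ as a control variate without learning it. For large universes, both this rank and the resulting error are optimal among linear sketches, up to constants. The term $r^{3/2}xy$ is the cost of not knowing the mean of the control variate.

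Three questions remain open. Can one sketch of size $O(k)$ attain the bound for all ranks $r\le\sqrt k$ at once? Can the guarantee also discount the largest individual entries, as the tail bound of Count-Sketch does, with no assumption on $F$? Can nonlinear algorithms for insertion-only streams avoid the exponent $3/2$?

## References

A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. In *SODA*, 2013.

M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. In *SODA*, 2019.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1):3–15, 2004.

J. Chen and Q. Zhang. Bias-aware sketches. *PVLDB*, 10(9), 2017.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7(2), 2001.

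S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261, 1997.

K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. In *ICML*, 2021.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35(3), 1990.

X. Li and J. Haupt. Identifying outliers in large matrices via randomized adaptive compressive sampling. *IEEE Transactions on Signal Processing*, 63(7), 2015.

Y. Li, H. Lin, and D. P. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. In *ICLR*, 2024.

R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

G. T. Minton and E. Price. Improved concentration bounds for Count-Sketch. In *SODA*, 2014.

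R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 5(3), 2013.

R. Pratap and R. Kulkarni. Variance reduction in frequency estimators via control variates method. In *UAI*, PMLR 161:183–193, 2021.

R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 4(2), 1958.

J. Wright, A. Ganesh, K. Min, and Y. Ma. Compressive principal component pursuit. *Information and Inference*, 2(1), 2013.
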